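# Riemannian SAM Revisited: A Short Convergence Proof and the Sharp Ascent Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian SAM extends sharpness-aware minimization to models whose parameters lie on a manifold. The main theorem of Yun and Yang asserts that it converges at rate $T^{-1/2}$ with an ascent learning rate of order $T^{-1/6}$. We show that **this theorem is false as stated, so it has no proof at its printed strength**, and we give a short proof of its sharp replacement. The proof completes one square and telescopes. It uses no auxiliary lemma and treats normalized and unnormalized ascent together. With the printed learning rates, it gives the rate $T^{-1/3}$. With an ascent learning rate of order $T^{-1/4}$, or a sufficiently accurate unnormalized ascent gradient, it gives the claimed rate $T^{-1/2}$. For every fixed batch size, a smooth one-dimensional example shows that the exponents $1/3$ and $1/4$ are optimal.

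## 1 Introduction

Hyperbolic and orthogonal networks are trained by optimization on manifolds, for which Riemannian SGD [1] is the basic method. In Euclidean space, sharpness-aware minimization (SAM) [2] modifies SGD by evaluating each gradient after a short ascent step. Yun and Yang [3] combined the two. Their Theorem 1 claims that, with constant batch size $b$, descent learning rate $\alpha=1/(L\sqrt T)$ and ascent learning rate $\rho=1/(LT^{1/6})$, a uniformly chosen iterate $\widetilde w\in\{w_1,\dots,w_T\}$ satisfies

$$
\mathbb E\|\operatorname{grad}\mathcal L(\widetilde w)\|^2\le \frac{Q_1\Delta}{\sqrt T}+\frac{Q_2\sigma^2}{b\sqrt T}+\frac{Q_3\sigma^2}{bT^{5/6}}. \tag{1}
$$

Here $L$ is a smoothness constant, $\Delta$ is the initial optimality gap, $\sigma^2$ bounds the gradient variance, and the $Q_i$ do not depend on $T$ or the dimension.

Their argument follows Andriushchenko and Flammarion [4], who analyze Euclidean SAM with $\rho$ of order $T^{-1/4}$ by proving that the SAM direction is aligned with the gradient. Later stochastic analyses cover normalized ascent with radius of order $T^{-1/2}$ [5], constant radii [6], and weaker noise assumptions [7]. In particular, Si and Yun [6] show that normalized SAM with a given constant radius can suffer an error of order $\rho^2$.

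A second line of work views deterministic SAM as an inexact gradient method, in Euclidean space [8, 9] and on manifolds [10]. The shortest SAM argument we know is the deterministic one of Adly and Le [9, Lemma 1], which completes a square. The same device underlies the analysis of biased SGD by Ajalloeian and Stich [11]. We borrow both this viewpoint and this device, and apply them before taking expectations, so that minibatch noise adds only one elementary inequality.

The paper makes three contributions.

- We prove a convergence bound for general ascent vectors directly from the assumptions of [3] (Theorem 1).
- We deduce the correct bound for the learning rates of [3], and conditions under which (1) holds verbatim (Corollary 1).
- We refute (1), both for the algorithm printed in [3] and for the variant analyzed in its appendix, by a lower bound that matches our upper bound in $T$ (Theorem 2).

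## 2 Preliminaries

### 2.1 Geometric Notation

Let $\mathcal M$ be a Riemannian manifold. Inner products and norms are taken in the tangent space containing their arguments. A **retraction** consists of smooth maps $\mathrm R_w:\mathrm T_w\mathcal M\to\mathcal M$ with $\mathrm R_w(0)=w$ and $D\mathrm R_w(0)=\mathrm{Id}$. For $z=\mathrm R_w(\eta)$, the **vector transport** $\mathcal T_z^w:\mathrm T_z\mathcal M\to\mathrm T_w\mathcal M$ along the retraction curve is a linear isometry, as in [3].

### 2.2 Stochastic Riemannian Optimization

The objective is the smooth empirical loss $\mathcal L(w)=\frac1n\sum_{i=1}^n\mathcal L(w;x_i)$. We write $\mathcal L(w;\mathcal S)$ for the average over a minibatch $\mathcal S$. Minibatches are drawn uniformly, with or without replacement, and independently of earlier iterations. All random variables below therefore take finitely many values.

## 3 Sharpness-Aware Minimization on Riemannian Manifolds

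> **Algorithm 1** (Riemannian SAM [3]). Fix $w_0\in\mathcal M$. For $t=0,\dots,T-1$:
>
> 1. Draw a minibatch $\mathcal S_t$ of size $b$ and set $g_t=\operatorname{grad}\mathcal L(w_t;\mathcal S_t)$.
> 2. Choose an ascent vector $\eta_t\in\mathrm T_{w_t}\mathcal M$ and set $z_t=\mathrm R_{w_t}(\eta_t)$.
> 3. Set $v_t=\mathcal T_{z_t}^{w_t}\operatorname{grad}\mathcal L(z_t;\mathcal S_t)$.
> 4. Set $w_{t+1}=\mathrm R_{w_t}(-\alpha v_t)$.

**Remarks on Algorithm 1.** The base optimizer is Riemannian SGD, the only one analyzed in [3]. Two ascent rules occur in that paper:

$$
\text{(N)}\quad \eta_t=\rho\,\frac{g_t}{\|g_t\|},\qquad\qquad \text{(U)}\quad \eta_t=\rho\, g_t .
$$

Its pseudocode uses the normalized rule (N), where we read $0/0$ as $0$. Its proof uses the unnormalized rule (U). We treat both.

**Separate ascent batches.** Yun and Yang also mention using a different batch for the ascent step. We write $(\mathrm U_{b'})$ for the rule $\eta_t=\rho\operatorname{grad}\mathcal L(w_t;\mathcal S_t')$, where $\mathcal S'_t$ is a minibatch of size $b'$, coupled with $\mathcal S_t$ in any way. The value $b'=\infty$ denotes the exact gradient. Rule (U) is the case $\mathcal S_t'=\mathcal S_t$.

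## 4 Convergence Analysis

We keep the conditions of [3] and their labels. They apply to all $w\in\mathcal M$ and $\eta\in\mathrm T_w\mathcal M$, with $z=\mathrm R_w(\eta)$.

**(C-1)** The second derivatives $\frac{d^2}{ds^2}\mathcal L(\mathrm R_w(s\eta))$ with $\|\eta\|=1$ have a common upper bound.

**(C-2)** $\mathcal L^*:=\inf\mathcal L>-\infty$.

**(C-3)** The sample gradient is unbiased, and $\mathbb E_x\|\operatorname{grad}\mathcal L(w;x)-\operatorname{grad}\mathcal L(w)\|^2\le\sigma^2$.

**(C-4)** $\mathcal L(z)\le\mathcal L(w)+\langle\operatorname{grad}\mathcal L(w),\eta\rangle+\frac{L_S}2\|\eta\|^2$.

**(C-5)** $\|\mathcal T_z^w\operatorname{grad}\mathcal L(z;x)-\operatorname{grad}\mathcal L(w;x)\|\le L_{\mathrm R}\|\eta\|$ for every sample $x$.

Our upper bounds do not need (C-1). Throughout,

$$
L=\max\{L_S,L_{\mathrm R}\},\qquad \alpha=\frac1{L\sqrt T},\qquad \Delta=\mathcal L(w_0)-\mathcal L^*,\qquad G_t=\operatorname{grad}\mathcal L(w_t),
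$$

and $\widetilde w$ is chosen uniformly from $w_1,\dots,w_T$.

**Theorem 1** (Convergence of Riemannian SAM). *Assume (C-2)–(C-5) and $T\ge2$. Let each $\eta_t$ be any function of the batches drawn up to and including step $t$. Suppose that for some $\theta\in[0,1)$ and $\beta\ge0$,*

$$
L^2\,\mathbb E\|\eta_t\|^2\le\theta\,\mathbb E\|G_t\|^2+\beta\qquad(0\le t<T). \tag{2}
$$

*Then*

$$
(1-\theta)\,\mathbb E\|\operatorname{grad}\mathcal L(\widetilde w)\|^2\le\frac{2L\Delta}{\sqrt T}+\frac{\sigma^2}{b(\sqrt T-1)}+\beta. \tag{3}
$$

Condition (2) concerns only the length of the ascent vector, and it is immediate for each rule in Section 3.

**Corollary 1** (Corrected form of [3, Theorem 1]). *Assume (C-2)–(C-5). For every $T\ge1$ and $0\le\rho\le1/(LT^{1/6})$,*

$$
\mathbb E\|\operatorname{grad}\mathcal L(\widetilde w)\|^2\le\frac{30L\Delta}{\sqrt T}+\frac{20\sigma^2}{b\sqrt T}+5\beta,
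\qquad
\beta=\begin{cases}L^2\rho^2&\text{under (N)},\\ L^2\rho^2\sigma^2/b'&\text{under }(\mathrm U_{b'}).\end{cases} \tag{4}
$$

Substituting for $\rho$ gives the following guarantees. As in the appendix of [3], the constant $Q_1$ contains a factor $L$.

| Ascent rule | $L\rho$ | Guarantee |
|---|---|---|
| (U) | $T^{-1/6}$ | (1) with $T^{5/6}$ replaced by $T^{1/3}$ |
| (N) | $T^{-1/6}$ | $\mathcal O(T^{-1/3})$ |
| (U) | $\le T^{-1/4}$ | (1) with $(Q_1,Q_2,Q_3)=(30L,25,0)$ |
| (N) | $\le T^{-1/4}$ | $\mathcal O(T^{-1/2})$ |
| $(\mathrm U_{b'})$ with $b'\ge bT^{1/6}$ | $T^{-1/6}$ | (1) with $(Q_1,Q_2,Q_3)=(30L,25,0)$ |

**Why the proof is shorter.** The difficulty in stochastic SAM is that $z_t$ depends on the batch used to compute $v_t$. The route of [3, 4] handles it in three stages:

1. a deterministic alignment lemma;
2. a stochastic alignment lemma, proved by comparison with an auxiliary full-gradient ascent point;
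3. a descent lemma that also estimates the second moment of $v_t$.

Applying [11] instead would require bounds on both the bias and the variance of $v_t$, and a check of the resulting step-size restriction.

Our proof (Appendix A) needs none of these steps. It subtracts from $v_t$ the sampling noise $g_t-G_t$ at the *unperturbed* point. What remains is still random, but it lies within $L\|\eta_t\|$ of $G_t$ for every batch. The deterministic argument then applies to it, and its correlation with the noise never has to be estimated.

**On the discrepancy with [3].** Lemma 2 of [3] produces the error term $2\rho^2L_{\mathrm R}^2\sigma^2/b$. In the proof of Lemma 3 there, the factor $\rho^2$ in this term becomes $\rho^3$ between consecutive displays. For $\rho\asymp T^{-1/6}$, that changes $T^{-1/3}$ into $T^{-1/2}$. The next section shows that no other argument can close this gap.

## 5 A Matching Lower Bound

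Fix $b\ge1$. Take $\mathcal M=\mathbb R$ with $\mathrm R_w(\eta)=w+\eta$ and the identity transport. Use $b+1$ samples with

$$
\mathcal L(w;x)=w^2+x\,(w-\cos w),\qquad x_1=1,\quad x_2=\dots=x_{b+1}=-\frac1b. \tag{5}
$$

The samples sum to zero, so $\mathcal L(w)=w^2$. The gradient noise $x(1+\sin w)$ has magnitude at most $2$, and each sample loss has second derivative in $[1,3]$. Hence (C-1)–(C-5) hold with $\sigma=2$, $L_S=2$ and $L=L_{\mathrm R}=3$. The problem depends on neither $T$ nor $\rho$.

**Theorem 2** (The $\rho^2$ term is necessary). *Run Algorithm 1 on (5) with batch size $b$ and either rule (N) or rule (U). For all $T\ge1$, $0<\rho\le1/3$ and $w_0\in\mathbb R$,*

$$
\Big(\mathbb E\,|\mathcal L'(\widetilde w)|^2\Big)^{1/2}\ge\frac{\rho}{24\,b^6}-\frac{2|w_0|}{\sqrt T}. \tag{6}
$$

**Consequences.** With $\rho=1/(LT^{1/6})$, Theorem 2 and Corollary 1 give

$$
\mathbb E|\mathcal L'(\widetilde w)|^2=\Theta(T^{-1/3})
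$$

from every fixed starting point. Thus (1) fails for large $T$, even if the $Q_i$ may depend on the problem, on $b$ and on $w_0$.

More generally, fix $b$ and take $\rho$ in the range of Corollary 1. Rules (N) and (U) then achieve $\mathcal O(T^{-1/2})$ on every admissible problem if and only if $\rho=\mathcal O(T^{-1/4})$. We do not claim that (6) is sharp in $b$.

**Source of the bias.** At the minimizer of (5), batches with a larger gradient also have a larger curvature, so the effects of their ascent steps do not cancel. This kind of drift is known from continuous-time models of SAM [12], and the closest earlier lower bounds are those of [6]. Theorem 2 supplies what is needed here: one fixed problem that works for all horizons, all small $\rho$ and both ascent rules.

## 6 Conclusion

The convergence of Riemannian SAM follows from a single inequality that holds for every realization of the minibatch. The resulting bound has the optimal dependence on the ascent learning rate. With one batch of constant size shared by both steps, the $T^{-1/4}$ schedule of the Euclidean theory carries over to manifolds, and it cannot be relaxed to $T^{-1/6}$ even on the real line.

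# Supplementary Materials

## A Proof of Theorem 1

Put $a=\alpha L=T^{-1/2}<1$, $\xi_t=g_t-G_t$ and $u_t=v_t-\xi_t$. Averaging (C-5) over $\mathcal S_t$ gives

$$
\|u_t-G_t\|=\|v_t-g_t\|\le L\|\eta_t\|. \tag{7}
$$

Apply (C-4), then the convexity inequality $\|u+\xi\|^2\le\frac1a\|u\|^2+\frac1{1-a}\|\xi\|^2$, and complete the square in $u_t$:

$$
\begin{aligned}
\frac2\alpha\big(\mathcal L(w_{t+1})-\mathcal L(w_t)\big)
&\le-2\langle G_t,u_t+\xi_t\rangle+a\|u_t+\xi_t\|^2\\
&\le\|u_t-G_t\|^2-\|G_t\|^2-2\langle G_t,\xi_t\rangle+\frac a{1-a}\|\xi_t\|^2 .
\end{aligned}
$$

By (C-3), conditionally on $w_t$, the noise $\xi_t$ has mean zero and second moment at most $\sigma^2/b$. Taking expectations and using (7) and (2), we get

$$
(1-\theta)\,\mathbb E\|G_t\|^2\le\frac2\alpha\,\mathbb E\big[\mathcal L(w_t)-\mathcal L(w_{t+1})\big]+\frac{\sigma^2}{b(\sqrt T-1)}+\beta\qquad(0\le t<T).
$$

For the last iterate, (C-4) with $\eta=-\alpha G_T$ and (C-2) give $\mathbb E\|G_T\|^2\le\frac2\alpha\mathbb E[\mathcal L(w_T)-\mathcal L^*]$.

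Add these $T+1$ inequalities. The loss terms telescope to $2\Delta/\alpha$. Dropping the term in $G_0$ and dividing by $T$ gives (3). $\square$

## B Proof of Corollary 1

Under (N), $\|\eta_t\|\le\rho$. Under $(\mathrm U_{b'})$, condition (C-3) gives $\mathbb E\|\eta_t\|^2\le\rho^2(\mathbb E\|G_t\|^2+\sigma^2/b')$. In both cases (2) holds with the stated $\beta$ and with $\theta=L^2\rho^2\le T^{-1/3}$.

For $T\ge2$ we have $1/(1-\theta)\le5$ and $1/(\sqrt T-1)\le4/\sqrt T$, so (3) implies (4).

For $T=1$ we have $\alpha=1/L$. Condition (C-5) averaged over the data, the isometry of the transport, and (7) give

$$
\|G_1\|\le\|G_0\|+\|v_0\|\le2\|G_0\|+\|\xi_0\|+L\|\eta_0\|.
$$

Hence $\mathbb E\|G_1\|^2\le3(5\|G_0\|^2+\sigma^2/b+\beta)$. Finally, (C-4) with $\eta=-G_0/L$ gives $\|G_0\|^2\le2L\Delta$, and (4) follows. $\square$

## C Proof of Theorem 2

Let $Z$ be the mean of the samples in a batch. Then

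$$
\mathbb EZ=0,\qquad b^{-2}\le|Z|\le1,\qquad \mathbb P(Z>0)\ge\tfrac12. \tag{8}
$$

Indeed, $Z\ge b^{-2}$ if the batch contains $x_1$, and $Z=-1/b$ otherwise. The second event has probability $(1+1/b)^{-b}\le\frac12$ with replacement, and $1/(b+1)\le\frac12$ without.

The batch gradient $g(w)=2w+Z(1+\sin w)$ is $3$-Lipschitz, and $g(0)=Z$. The ascent vector is $\eta(w)=\rho g(w)$ under (U) and $\eta(w)=\rho\operatorname{sign}g(w)$ under (N). Let

$$
V(w)=\mathbb E\,g\big(w+\eta(w)\big)
$$

be the mean SAM direction at $w$.

**Drift at the minimizer.** By (8), $\mathbb E\eta(0)\ge0$ under both rules. Also, $\eta(0)$ has the sign of $Z$, and $\rho b^{-2}\le|\eta(0)|\le1$. Since $\sin y\ge y/2$ on $[0,1]$,

$$
V(0)=2\,\mathbb E\eta(0)+\mathbb E\big[Z\sin\eta(0)\big]\ge\frac{\rho}{2b^4}.
$$

**Drift elsewhere.** Both rules satisfy $|\eta(w)-\eta(0)|\le2b^2|w|$:

- Under (U), the difference is at most $3\rho|w|\le|w|$.
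- Under (N), if $3|w|<b^{-2}$, then $g(w)$ has the sign of $Z$ and the difference vanishes. Otherwise it is at most $2\rho\le2/3\le2b^2|w|$.

Therefore $|V(w)-V(0)|\le3(1+2b^2)|w|\le9b^2|w|$, and

$$
V(w)\ge\frac{\rho}{2b^4}-9b^2|w|\qquad\text{for all }w\in\mathbb R. \tag{9}
$$

**Summation.** Put $m=\mathbb E|\widetilde w|=\frac1T\sum_{t=1}^T\mathbb E|w_t|$, and recall that $1/\alpha=3\sqrt T$. For $1\le k\le T$, the update rule and (9) give

$$
3\sqrt T\,\big(|w_0|+\mathbb E|w_k|\big)\ge\frac{w_0-\mathbb Ew_k}{\alpha}=\sum_{t=0}^{k-1}\mathbb EV(w_t)\ge\frac{k\rho}{2b^4}-9b^2\big(|w_0|+Tm\big).
$$

Average over $k=1,\dots,T$ and divide by $T$:

$$
\frac{\rho}{4b^4}\le\Big(\frac3{\sqrt T}+9b^2\Big)m+\Big(\frac3{\sqrt T}+\frac{9b^2}T\Big)|w_0|\le12b^2\Big(m+\frac{|w_0|}{\sqrt T}\Big).
$$

Since $\big(\mathbb E|\mathcal L'(\widetilde w)|^2\big)^{1/2}\ge\mathbb E|\mathcal L'(\widetilde w)|=2m$, this proves (6). $\square$
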